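# Sampling Error as Radius Error in Robust Markov Decision Processes: Exact Sample Complexity and Asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we measure the statistical error of a robust Markov decision process (MDP) in units of the radius of its uncertainty set. Given $n$ samples per state-action pair, we seek a policy whose robust value at radius $\rho$ is at least the optimal robust value at a larger radius $\rho'$, in every state and with no additive error. For $(s,a)$-rectangular $f$-divergence balls we determine the minimax $n$, including its leading constant as the number of states grows. The answer does not depend on the discount factor. Without assumptions on the kernel it is finite exactly when the divergence is bounded, and we then find the optimal order of $\rho'-\rho$ at every sample size. We evaluate the constant for the $L_1$, $\chi^2$, KL and Hellinger balls. For bounded divergences, the $s$-rectangular model needs fewer samples than the $(s,a)$-rectangular one. Finally, we show that the Hellinger ball is the only smooth $f$-divergence ball for which the one-step asymptotic variance, expressed in units of radius, is distribution-free.

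## 1 Introduction

A policy learned by reinforcement learning is often deployed in an environment that differs from the one that produced the data. Robust MDPs [2, 3, 4] address this by maximizing the worst-case value over a ball of radius $\rho$ around the nominal transition kernel.

Yang, Zhang and Zhang [1] studied what happens when the center of the ball is estimated from a generative model. For the $L_1$, $\chi^2$ and KL balls, they bounded the loss in robust value and derived asymptotic variances. Their work and its successors treat $\rho$ as exact and charge all sampling error to the value. The resulting sample sizes grow polynomially in the horizon $(1-\gamma)^{-1}$.

In practice, the radius is a modelling choice that is known only roughly. Moreover, the KL variance formula in [1] is built from the dual multiplier of the divergence constraint, which is also the sensitivity of the Bellman update to $\rho$. This suggests that an estimate can be noisy only where the target itself is sensitive to the radius. We therefore ask two questions. (a) Does the empirical robust MDP behave like the true robust MDP at a slightly wrong radius? (b) How many samples make this error in radius smaller than a given tolerance?

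### 1.1 Contributions

Let $V_\rho^\pi$ be the robust value of a policy $\pi$, and let $V_\rho^*=\max_\pi V_\rho^\pi$. We seek a policy $\widehat\pi$ and an estimate $\widetilde V$ such that, with probability at least $1-\delta$,
$$V^*_{\rho'}\le \widetilde V\le V_\rho^{\widehat\pi}\qquad\text{in every state.}\tag{1}$$
Our main findings are as follows.

- (a) The sample complexity of (1) is horizon-free and has an exact variational formula.
- (b) Without assumptions on the kernel, (1) is attainable if and only if the divergence is bounded.
- (c) For bounded divergences, $s$-rectangular sets are easier than $(s,a)$-rectangular sets. This reverses the order suggested by the additive upper bounds of [1].
- (d) For Hellinger balls, asymptotic confidence intervals need no variance estimate.

**Finite-sample results.** Write $S$ and $A$ for the numbers of states and actions, and put
$$\ell_0=\log(SA/\delta),\qquad \ell_1=\log(S/\delta).$$
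For a bounded divergence, the best gap $\rho'-\rho$ has order $\omega_f(\ell_0/n)$, where $\omega_f$ is an explicit modulus. The plug-in estimator of [1] attains it once its radius is inflated. Under the $s$-rectangular assumption, $\ell_0$ improves to $1+\ell_1/A$.

**Asymptotic results.** As $S\to\infty$, our upper and lower bounds agree up to a factor $1+o(1)$. Table 1 lists four cases.

| Uncertainty set | Regime | Minimax samples per pair |
|---|---|---|
| $L_1$ | $\rho<1$, $\rho'\downarrow\rho$ | $\dfrac{2(\sqrt{\ell_0}+\sqrt{\ell_1})^2}{(\rho'-\rho)^2}$ |
| $\chi^2$ | $\underline p\to0$, then $\rho'\downarrow\rho>0$ | $\dfrac{2\rho^2(\sqrt{\ell_0}+\sqrt{\ell_1})^2}{\underline p\,(\rho'-\rho)^2}$ |
| KL | any $\rho<\rho'$, $\underline p$ small enough | $\dfrac{\ell_0}{-\log(1-\underline p)}$ |
| Hellinger | $r+r'<\pi/2$ | $\dfrac{\ell_0+\ell_1}{-2\log\cos(r'-r)}$ |

*Table 1. Sample complexity of (1) under the $(s,a)$-rectangular assumption (Theorems 4.1 and 4.2). Here $\underline p$ is a lower bound on the positive transition probabilities. In the last row, $\rho=2-2\cos r$ and $\rho'=2-2\cos r'$.*

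### 1.2 Related Work

**Robust MDPs.** For additive accuracy $\varepsilon$, Shi et al. [5] obtained the rate $\widetilde\Theta\big(SA/((1-\gamma)^2\max\{1-\gamma,\rho\}\varepsilon^2)\big)$ for total variation, and nearly matching bounds for $\chi^2$. Li, Wang and Si [6] proved the bound $\widetilde O\big(SA/(\underline p(1-\gamma)^4\varepsilon^2)\big)$ for $s$-rectangular divergence balls. For KL balls, Wang et al. [7] gave bounds that are polynomial in the horizon when $\rho<\log(1/\underline p)$, and the rate $\widetilde\Theta(SA/\underline p)$ above that radius. Table 1 shows that any fixed tolerance gives the latter rate at every radius, and identifies the constant. An additive bound does not imply (1), because $V^*_\rho-V^*_{\rho'}$ can be arbitrarily small.

**Tolerance and out-of-sample guarantees.** Ashtiani, Pathak and Urner [8] studied comparison with a slightly stronger adversary in classification, and (1) adapts their idea. Out-of-sample guarantees for MDPs usually choose a ball that contains the true model [4, 9, 10]. For $L_1$ balls, that argument gives (1) with a number of samples of order $S^2A$, whereas we use order $SA\log(SA/\delta)$. Petrik and Russel [11] observed that containing the true model is not necessary. We know of no earlier minimax analysis of (1).

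**Distributionally robust optimization.** Van Parys, Mohajerin Esfahani and Kuhn [12] showed that likelihood balls are optimal for a prescribed exponential rate of overestimation. Liu, Van Parys and Lam [13] computed the radius that other $f$-divergence balls need for this purpose. These results concern the one-stage, one-sided version of our problem at $\rho=0$. Composing a likelihood ball with a second ball, as we do, appears in [14]. Duchi, Glynn and Namkoong [15] obtained pivotal intervals from balls whose radius shrinks to zero.

Our proofs refine the leave-one-out idea of Agarwal, Kakade and Yang [16] and the mixture bound of Agrawal, Koolen and Juneja [17]. They also use Csiszár's inequality [18] and Hoeffding's trade-off between testing errors [19].

## 2 Preliminaries

**Robust MDPs.** The rewards $R(s,a)\in[0,1]$ and the discount $\gamma\in(0,1)$ are known, and the nominal kernel $P^*$ is unknown. We draw $n$ independent samples from each row $P^*_{s,a}$ and form its empirical distribution $\widehat P_{s,a}$. We write $Qv=\sum_xQ(x)v(x)$. Policies are stationary and may be randomized.

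**Uncertainty sets.** Let $f$ be a convex, non-affine, finite function on $(0,\infty)$ with $f(1)=0$. Put $f(0)=f(0+)$ and $f'(\infty)=\lim_{t\to\infty}f(t)/t$. Define
$$D_f(Q\|P)=\sum_{x:P(x)>0}P(x)f\Big(\frac{Q(x)}{P(x)}\Big)+f'(\infty)\,Q(P=0),\qquad B_\rho(P)=\{Q:D_f(Q\|P)\le\rho\}.$$
The divergence is jointly convex and lower semicontinuous, and it satisfies the data processing inequality. Its largest value is $\bar D=f(0)+f'(\infty)$. We call it *bounded* if $\bar D<\infty$.

The $L_1$ distance, $f(t)=|t-1|$, and the squared Hellinger distance, $f(t)=(\sqrt t-1)^2$, are bounded. The $\chi^2$ and KL divergences are not. As in [5], and unlike [1], our $L_1$ ball has no support restriction.

A *block* is a tuple $(P_a)$ of $k$ distributions, identified with the distribution $P_a(x)/k$ on pairs $(a,x)$. The divergence between two blocks is then the average of the row divergences. The $(s,a)$-rectangular model puts a ball of radius $\rho$ around each row. The $s$-rectangular model puts a ball of radius $\rho$ around each block $P^*_s=(P^*_{s,a})_a$, which is the budget $A\rho$ of [1].

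In both models, $V^\pi_\rho$ and $V^*_\rho$ are the fixed points of monotone $\gamma$-contractions $\mathcal T^\pi_\rho$ and $\mathcal T_\rho$ [2, 3, 4]. By the minimax theorem,
$$(\mathcal T_\rho v)(s)=\min_Q\max_a\{R(s,a)+\gamma Q_av\},\tag{2}$$
where $Q$ ranges over the allowed rows at $s$. For any monotone contraction $T$, the inequality $Tv\ge v$ implies that the fixed point is at least $Tv$. The same holds with both inequalities reversed.

**Performance criterion.** We call a pair satisfying (1) a *$(\rho,\rho')$-certificate*. It implies each of
$$\text{(P)}\quad V_\rho^{\widehat\pi}\ge V^*_{\rho'},\qquad\qquad\text{(V)}\quad V^*_{\rho'}\le\widetilde V\le V^*_\rho .$$
In particular, the usual performance gap is at most $V_\rho^*-V^*_{\rho'}$ on every instance.

For $\underline p\in[0,1/2]$, let $\mathcal C_{\underline p}$ be the class of distributions whose positive entries are all at least $\underline p$. The value $\underline p=0$ imposes no restriction. Let $n^*$ be the least $n$ for which some procedure returns a certificate with probability at least $1-\delta$, for all rewards and all kernels with rows in $\mathcal C_{\underline p}$.

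**Two complexity measures.** Call a pair $P_0,P_1\in\mathcal C_{\underline p}$ on a common finite set *critical* if $B_\rho(P_0)\not\subseteq B_{\rho'}(P_1)$. Define
$$N_f(y_0,y_1)=\sup\ \min\Big\{\frac{y_0}{\mathrm{KL}(M\|P_0)},\ \frac{y_1}{\mathrm{KL}(M\|P_1)}\Big\}.\tag{3}$$
The supremum is over all finite sets, all critical pairs and all distributions $M$, with $y/0=\infty$ and $\sup\emptyset=0$. The function $N_f$ is nondecreasing in each argument and homogeneous of degree one.

For a bounded divergence, also define
$$m(x)=f'(\infty)+f(0)x-xf(1/x),\qquad \omega_f(\kappa)=\sup_{0<x\le1}m(x)\min\{1,\sqrt{\kappa/x}\}.$$

**Lemma 2.1.** *Let $D_f$ be bounded. Then $\omega_f$ is nondecreasing, $\omega_f(0+)=0$, and $\omega_f(c\kappa)\le\sqrt c\,\omega_f(\kappa)$ for $c\ge1$. If $\mathrm{KL}(M\|P)\le\kappa$, then every $Q$ satisfies*
$$|D_f(Q\|M)-D_f(Q\|P)|\le5\,\omega_f(\kappa).$$

## 3 Non-asymptotic Results

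When $\underline p=0$ and $n\ll S$, an empirical row can be far from the true row, so the true and empirical balls need not be nested. The proof replaces nesting by three steps.

- For a fixed value function, only three moments of the nominal row matter. We find a row $P'$ that matches them and is close to the empirical row.
- The learned value function depends on the data. We show that replacing one empirical ball by the true ball preserves the sign of the Bellman residual. This removes the dependence with no discretization, and hence with no additive error.
- The empirical rows that cause underestimation form a convex set, whose probability has a sharp exponential bound.

We use the threshold
$$\beta_d(\ell)=\ell+2d\log(20+10\ell/d).$$
It is at most $2\ell+6d$, and it equals $(1+o(1))\ell$ when $d=o(\ell)$.

### 3.1 Results with the $(s,a)$-rectangular assumption

Let $d=3$ if $\underline p=0$, and $d=1/\underline p$ otherwise. Put $y_j=\beta_d(\ell_j+\log2)$ for $j=0,1$, and
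$$\mathcal U(M)=\bigcup\big\{B_\rho(P'):\ P'\in\mathcal C_{\underline p},\ \mathrm{KL}(M\|P')\le y_0/n\big\}.\tag{4}$$
Let $\widetilde V$ be the optimal value of the robust MDP with uncertainty sets $\mathcal U(\widehat P_{s,a})$, and let $\widehat\pi$ be a deterministic greedy policy. If one of the sets is empty, the output is arbitrary. For $\underline p=0$, each Bellman update is a convex program in $(Q,P')$.

We write $\widehat V^*_\rho$ for the plug-in estimator of [1], which uses the sets $B_\rho(\widehat P_{s,a})$.

**Theorem 3.1.** *Under the $(s,a)$-rectangular assumption, each of the following holds with probability at least $1-\delta$.*

*(a) If $n>N_f(y_0,y_1)$, then $(\widehat\pi,\widetilde V)$ is a $(\rho,\rho')$-certificate.*

*(b) Let $D_f$ be bounded, $\underline p=0$ and $\Delta=5\omega_f(y_0/n)$. Then $\widehat V^*_{\rho+\Delta}$ and its greedy policy form a $(\rho,\rho+2\Delta)$-certificate.*

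*(c) In the setting of (b), if $\rho\ge\Delta$, then $\widehat V^*_{\rho+\Delta}\le V^*_\rho\le\widehat V^*_{\rho-\Delta}$.*

Part (c) is a confidence band at every sample size. It needs neither a unique optimal policy nor distinct state values.

### 3.2 Results with the $s$-rectangular assumption

Take $\underline p=0$ and $y=\beta_{3A}(\ell_1+\log 2)$. Apply (4) to blocks, with $y/(nA)$ in place of $y_0/n$, and let $\widetilde V$ be the resulting optimal value.

**Theorem 3.2.** *Under the $s$-rectangular assumption with a bounded divergence, each of the following holds with probability at least $1-\delta$.*

*(a) If $nA>N_f(y,y)$, then $V^*_{\rho'}\le\widetilde V\le\mathcal T_\rho\widetilde V$. In particular, (V) holds.*

*(b) For $n\ge2$, a two-stage procedure returns a $(\rho,\rho')$-certificate with*
$$\rho'-\rho\le C\,\omega_f\Big(\frac{1+\ell_1/A}{n}\Big),$$
*where $C$ is a universal constant.*

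The gain arises because a shared budget averages the radius errors of the actions. Separate budgets must absorb the largest of them.

### 3.3 Discussion on $f$

For $\kappa\le1$, both the $L_1$ and Hellinger balls have $\omega_f(\kappa)=2\sqrt\kappa$. For $f(t)=1-t^k$ with $0<k<1$, we have $m(x)=x^{1-k}$ and $\omega_f(\kappa)=\kappa^{\min\{1/2,\,1-k\}}$. In general, the rate is $n^{-1/2}$ exactly when $m(x)=O(\sqrt x)$ as $x\to0$, so the Hellinger ball is the borderline case.

For KL and $\chi^2$ with $\underline p>0$, the order of the upper bound is elementary. Suppose that $\epsilon^2=\log(2SA/(\underline p\delta))/(n\underline p)\le1/4$. With probability at least $1-\delta$, the Chernoff bound gives $|(\widehat P/P^*)^{1/2}-1|\le\epsilon$ at all positive entries. Replacing $P^*$ by $\widehat P$ then changes $\mathrm{KL}(Q\|\cdot)$ and $\log(1+\chi^2(Q\|\cdot))$ by at most $3\epsilon$. For these two balls, our contribution is the lower bound and the exact constant.

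### 3.4 Lower Bound

**Theorem 3.3.** *Assume $(s,a)$-rectangularity, $\underline p=0$, $S\ge10$, $A\ge2$, $\delta\le1/2$ and $S/\delta\ge2\cdot10^5$.*

*(a) If $D_f$ is unbounded, then no procedure guarantees (P), or guarantees (V), with probability $1-\delta$. This holds for all $n$ and all $0\le\rho\le\rho'<\infty$.*

*(b) If $D_f$ is bounded and $0<\rho<\bar D$, then every procedure that guarantees (P), or guarantees (V), with probability $1-\delta$ has*
$$\rho'-\rho\ \ge\ \frac1{12}\min\Big\{\frac\rho{\bar D},\,1-\frac\rho{\bar D}\Big\}\ \omega_f\Big(\frac{\ell_0}n\Big).$$

Thus, at a fixed radius, Theorem 3.1(b) has the optimal order for every $n$, including the logarithm. The proof of (a) also applies to the support-restricted $L_1$ ball.

## 4 Asymptotic Results

We now let $S\to\infty$, with $f$, $\underline p$ and $0\le\rho<\rho'$ fixed. The parameters $A\ge2$, $\delta\le1/2$ and $\gamma\in(0,1)$ may vary with $S$.

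### 4.1 Results with the $(s,a)$-rectangular assumption

**Theorem 4.1.** *Suppose that $0<N_f(1,1)<\infty$ and $\log A=O(\ell_1)$. Then*
$$n^*=(1+o(1))\,N_f\Big(\log\frac{SA}\delta,\ \log\frac S\delta\Big).$$
*The same formula holds if only (P), or only (V), is required.*

The condition on $N_f(1,1)$ holds for every bounded divergence when $\underline p=0$ and $\rho'<\bar D$. The two logarithms have different roles. None of the $SA$ rows may be overrated, but only one optimal row in each state must not be underrated.

**Theorem 4.2.** *Let $\ell_0\ge\ell_1>0$.*

*(a) For $L_1$ balls with $\underline p=0$,*
$$N_f(\ell_0,\ell_1)\le\frac{2(\sqrt{\ell_0}+\sqrt{\ell_1})^2}{(\rho'-\rho)^2}.$$
*If $\rho<1$, the ratio of the two sides tends to one as $\rho'\downarrow\rho$.*

*(b) For Hellinger balls with $\underline p=0$, let $\rho=2-2\cos r$ and $\rho'=2-2\cos r'$, where $0\le r<r'$ and $r+r'<\pi/2$. Then*
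$$N_f(\ell_0,\ell_1)=\frac{\ell_0+\ell_1}{-2\log\cos(r'-r)}.$$

*(c) For KL balls and all $\underline p>0$ below a threshold depending only on $(\rho,\rho')$,*
$$N_f(\ell_0,\ell_1)=\frac{\ell_0}{-\log(1-\underline p)}.$$

*(d) For $\chi^2$ balls with $\rho>0$, we have $\underline p\,N_f(\ell_0,\ell_1)\to\max\{\ell_0,G(\rho'/\rho)\}$ as $\underline p\downarrow0$, where*
$$G(t)=\sup_{u\ge0}\min\Big\{\frac{\ell_0}{h(u,t)},\frac{\ell_1}{h(u,1)}\Big\},\qquad h(u,t)=u\log\frac ut-u+t.$$
*Moreover, $G(t)\sim2(\sqrt{\ell_0}+\sqrt{\ell_1})^2/(t-1)^2$ as $t\downarrow1$.*

Part (c) is a coupon collector bound. To leading order, tolerant learning of a KL-robust MDP costs exactly as much as seeing every possible transition once.

Part (b) with $r=0$ is a statement about ordinary MDPs. One can learn a policy whose true value dominates the optimal robust value at Hellinger angle about $\sqrt{\log(S^2A/\delta^2)/n}$, and this angle cannot be reduced.

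### 4.2 Results with the $s$-rectangular assumption

**Theorem 4.3.** *Let $D_f$ be bounded, $\underline p=0$, $\rho'<\bar D$ and $A=o(\ell_1)$. Under the $s$-rectangular assumption, the least total sample size $nSA$ that guarantees (V) with probability $1-\delta$ is*
$$(1+o(1))\,N_f(1,1)\,S\log(S/\delta).$$

In this regime the total does not depend on $A$, and it is smaller than in Theorem 4.1 by the factor $(1+o(1))A$.

### 4.3 Interpretation of asymptotic variance

We return to the regime of [1], in which the MDP is fixed and $n\to\infty$. Assume that $f\in C^2(0,\infty)$ and $f''>0$. Put
$$\varphi(t)=tf'(t)-f(t),\qquad \tau(Q,P)=\mathrm{Var}_P\,\varphi(Q/P).$$

**Theorem 4.4.** *(a) Assume $(s,a)$-rectangularity, and fix a policy $\pi$, an initial distribution $\mu$ and $\rho>0$. Suppose that $V_\rho^\pi$ is not constant, and that all nominal rows $P^*_{s,a}$ and worst-case rows $Q_{s,a}$ have full support. With probability tending to one, $\widehat V^\pi_\rho(\mu)=V^\pi_{\rho_n}(\mu)$ for a random radius $\rho_n$ such that*
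$$\sqrt n(\rho_n-\rho)\overset d\to\mathcal N\Big(0,\ \sum_{s,a}w_{s,a}^2\,\tau(Q_{s,a},P^*_{s,a})\Big),$$
*where $w$ is a probability vector on state-action pairs.*

*(b) The quantity $\tau(Q,P)$ is a function of $D_f(Q\|P)$ alone, over all fully supported pairs on finite sets, if and only if $f(t)=c(\sqrt t-1)^2+c'(t-1)$ for some $c>0$ and $c'\in\mathbb R$.*

For the Hellinger ball, $\tau=\sin^2r$, so the limiting variance in the angle $r$ is $\|w\|_2^2/4\le1/4$. This extends the classical arcsine stabilization of the binomial variance. Evaluating $\pi$ in the empirical model at the two angles $r\pm z/(2\sqrt n)$ gives an interval with limiting coverage $2\Phi(z/\|w\|_2)-1\ge2\Phi(z)-1$.

## 5 Discussion

We have shown that the sampling error of a robust MDP can be charged entirely to its radius. The cost is then that of a testing problem between two rows, and the horizon plays no role.

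Our lower bounds concern equal sample sizes for all pairs and guarantees in all states. Adaptive sampling, or a single initial distribution, may change the constant and the logarithms. Under the $s$-rectangular assumption, we have the exact constant only for (V) and $A=o(\ell_1)$. We do not claim that Theorem 3.2(b) is optimal for larger $A$.

# Appendix

We use the standard inequalities $\|\sqrt M-\sqrt P\|_2^2\le\mathrm{KL}(M\|P)\le\chi^2(M\|P)$ and $\|M-P\|_1^2\le2\,\mathrm{KL}(M\|P)$. We write $P^n$ for a product measure and $\mathrm{Ber}(p)$ for a Bernoulli law.

## A Proofs of Section 2

**Proof of Lemma 2.1.** Set $m(0)=0$. The function $m$ is continuous and concave on $[0,\infty)$, with $m(1)=\bar D$. It is nonnegative because $f(t)\le f(0)+tf'(\infty)$, and is therefore nondecreasing. Monotonicity and scaling of $\omega_f$ follow from its definition. Also $\omega_f(\kappa)\le\max\{m(\sqrt\kappa),\bar D\kappa^{1/4}\}\to0$.

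Direct substitution gives
$$D_f(Q\|P)=\bar D-\sum_{x:Q(x)>0}Q(x)\,m\big(P(x)/Q(x)\big).\tag{5}$$
Write $\omega=\omega_f(\kappa)$. If $\kappa\ge1$, then $\omega=\bar D$ and the claim is trivial.

Let $\kappa<1$ and $0\le x'\le x\le1$. If $x\le\kappa$, then $m(x)-m(x')\le\omega$. Otherwise concavity gives
$$m(x)-m(x')\le m(x)\frac{x-x'}x\le\frac{2\omega}{\sqrt\kappa}\big(\sqrt x-\sqrt{x'}\big).$$
On $[1,\infty)$, the function $m$ is Lipschitz with constant $\bar D\le\omega/\sqrt\kappa$. Hence, for all $x,x'\ge0$,
$$|m(x)-m(x')|\le\omega\Big(1+\frac{2|\sqrt x-\sqrt{x'}|+|x-x'|}{\sqrt\kappa}\Big).$$
By (5) and Cauchy–Schwarz, the two divergences differ by at most
$$\omega\Big(1+\frac{2\|\sqrt M-\sqrt P\|_2+\|M-P\|_1}{\sqrt\kappa}\Big)\le(3+\sqrt2)\,\omega.\qquad∎$$

## B Proofs of Section 3

### B.1 Auxiliary lemmas

The first lemma is a mixture bound in the spirit of [17], with the prior chosen to avoid a factor $\log n$.

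**Lemma B.1.** *Let $\widehat P$ be the empirical distribution of $n$ independent draws from $P$, and let $g$ take values in $\mathbb R^d$. There is a random distribution $P'\ll P$ with $P'g=Pg$ such that $Y=n\,\mathrm{KL}(\widehat P\|P')$ satisfies*
$$\mathbb E e^{(1-t)Y}\le(6/t)^d\qquad(0<t\le1).\tag{6}$$
*Any variable satisfying (6) has $\mathbb P(Y>\beta_d(\ell))\le e^{-\ell}$.*

*Proof.* Work on the support of $P$. We may assume that $Pg=0$ and that the coordinates of $g$ are linearly independent. (If $g=0$, take $P'=\widehat P$.) Put
$$e_\lambda=1+\lambda^\top g,\qquad E_\lambda=\prod_{i=1}^ne_\lambda(X_i),\qquad\Lambda=\{\lambda:e_\lambda\ge0\}.$$
The set $\Lambda$ is a compact polytope with $0$ in its interior. Let $\widehat\lambda$ maximize $E_\lambda$ on it.

The KKT conditions give a measure $\nu\ge0$ on $\{e_{\widehat\lambda}=0\}$ such that $P'=\widehat P/e_{\widehat\lambda}+\nu$ satisfies $P'g=0$, where $0/0=0$. The mass of $P'$ is then $P'e_{\widehat\lambda}=1$, and $Y=\log E_{\widehat\lambda}\ge0$.

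Let $\eta=t/3$ and $\alpha=1-\eta$. For $u\ge0$, put $J(u)=(u-1)^2/(2(1+u))$. Then
$$\frac2{1+u}=1-\frac{u-1}2+J(u),\qquad u^\alpha\le1+\alpha(u-1)-\alpha\eta J(u).$$
The inequality follows from Taylor's formula. The remainder has size at least $\alpha\eta(u-1)^2/2$ for $u\le1$, and at least $\alpha\eta(u-1-\log u)\ge\alpha\eta(u-1)^2/(2u)$ for $u\ge1$.

Let $z(\lambda)=\mathbb EE_\lambda^\alpha$. Since $Pe_\lambda=1$ and $e_{\lambda/2}=(1+e_\lambda)/2$, we obtain
$$z(\lambda)^{1/(\alpha\eta)}\,\mathbb EE_{\lambda/2}^{-1}\le\big[e^{-PJ(e_\lambda)}(1+PJ(e_\lambda))\big]^n\le1.$$
Put $Z=\int_\Lambda z(\lambda)\,d\lambda$, and define
$$U=\frac1Z\int_\Lambda E_\lambda^\alpha\,d\lambda,\qquad W=\int_\Lambda\frac{z(\lambda)^{1/(\alpha\eta)}}{E_{\lambda/2}}\,\frac{z(\lambda)}Z\,d\lambda .$$
Then $\mathbb EU=1$ and $\mathbb EW\le1$.

The AM–GM inequality gives $E_{\alpha\widehat\lambda+\eta\lambda/2}\ge e^{\alpha Y}E_{\lambda/2}^\eta$. A change of variables and Jensen's inequality give
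$$U\ge(\eta/2)^de^{\alpha^2Y}\frac1Z\int_\Lambda E_{\lambda/2}^{\alpha\eta}\,d\lambda\ge(\eta/2)^de^{\alpha^2Y}W^{-\alpha\eta}.$$
Rearrange, raise to the power $1/(1+\alpha\eta)$, and apply Hölder's inequality. This yields $\mathbb E\exp\{\alpha^2Y/(1+\alpha\eta)\}\le(2/\eta)^d$. Since $\alpha^2/(1+\alpha\eta)\ge(1-\eta)^3\ge1-t$, we obtain (6). The tail bound is Markov's inequality with $t=d/(\ell+2d)$. ∎

In the next two lemmas, $P$ is a block of $k$ rows, and $\widehat P$ is formed from $n$ independent samples per row.

**Lemma B.2.** *Fix a vector $v$ and a block $Q$ with $D_f(Q\|P)<\infty$. There are random blocks $P',Q'$ such that $Q'_av=Q_av$ for all $a$, $D_f(Q'\|P')=D_f(Q\|P)$, and $nk\,\mathrm{KL}(\widehat P\|P')$ satisfies (6) with $d=3k$.*

*Proof.* For one row, let $\zeta=Q/P$ on the support of $P$, and apply Lemma B.1 to $g=(\zeta,\zeta v,f(\zeta))$. Define $Q'=\zeta P'$ on that support and $Q'=Q$ outside it. The three matched moments preserve the total mass, the mean of $v$ and the divergence. For several rows, multiply the bounds (6) by independence. ∎

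**Lemma B.3** (Csiszár [18]). *If $K$ is a convex set of blocks on which $\mathrm{KL}(\cdot\|P)\ge y/(nk)$, then $\mathbb P(\widehat P\in K)\le e^{-y}$.*

*Proof.* Assume the event has positive probability. Conditioning the sample on it gives a law at KL divergence $-\log\mathbb P(\widehat P\in K)$ from the product law. This divergence is at least the sum of the marginal divergences. That sum is $nk\,\mathrm{KL}(\bar M\|P)$, where $\bar M=\mathbb E[\widehat P\mid\widehat P\in K]$ lies in $K$. ∎

**Lemma B.4.** *Let $T,T'$ be monotone contractions that agree in every coordinate except $s$, and let $v,v'$ be their fixed points. If $(Tv')(s)\le v'(s)$, then $(T'v)(s)\ge v(s)$.*

*Proof.* We have $Tv'\le v'$, so $v\le v'$. If $(T'v)(s)<v(s)$, then $T'v\le v$ and hence $v'\le T'v$. This gives $v'(s)<v(s)$, a contradiction. ∎

### B.2 Upper bounds

**Proof of Theorem 3.1.** Consider the following properties of a family $\mathcal U$, for all $P'\in\mathcal C_{\underline p}$.

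- (U1) If $\mathrm{KL}(M\|P')\le y_0/n$, then $B_\rho(P')\subseteq\mathcal U(M)$.
- (U2) If $\mathrm{KL}(M\|P')\le y_1/n$, then $\mathcal U(M)\subseteq B_{\rho'}(P')$.

The family (4) satisfies (U1) by definition. It satisfies (U2) because a violation would give a critical pair with value at least $n$ in (3). Let $\pi^*$ be a deterministic optimal policy at radius $\rho'$.

*Case $\underline p>0$.* Each row has at most $1/\underline p$ atoms. Apply Lemma B.1 to their indicators, which forces $P'=P^*_{s,a}$. With probability at least $1-\delta$, the quantity $n\,\mathrm{KL}(\widehat P_{s,a}\|P^*_{s,a})$ is at most $y_0$ for all pairs, and at most $y_1$ when $a=\pi^*(s)$. Then (U1) gives $\widetilde V\le V_\rho^{\widehat\pi}$, and (U2) gives $\widetilde V\ge V_{\rho'}^{\pi^*}$.

*Case $\underline p=0$, upper inequality.* Fix $(s,a)$. Let $T$ be the empirical optimality operator with state $s$ forced to take action $a$. Let $T'$ be the same operator with $\mathcal U(\widehat P_{s,a})$ replaced by $B_\rho(P^*_{s,a})$. Its fixed point $v'$ is independent of the samples at $(s,a)$.

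Condition on $v'$, and apply Lemma B.2 to a minimizer $Q$ of $Qv'$ over $B_\rho(P^*_{s,a})$. With probability at least $1-\delta/(2SA)$, property (U1) gives $Q'\in\mathcal U(\widehat P_{s,a})$. Hence $(Tv')(s)\le v'(s)$.

Suppose this holds for all pairs. When $a=\widehat\pi(s)$, the fixed point of $T$ is $\widetilde V$, so Lemma B.4 gives $(\mathcal T_\rho^{\widehat\pi}\widetilde V)(s)\ge\widetilde V(s)$. Thus $V_\rho^{\widehat\pi}\ge\widetilde V$ with probability at least $1-\delta/2$.

*Case $\underline p=0$, lower inequality.* Let $v=V^*_{\rho'}$ and $a=\pi^*(s)$. The graph $\{(M,Q):Q\in\mathcal U(M)\}$ is convex, and therefore so is
$$K=\{M:\ R(s,a)+\gamma Qv<v(s)\text{ for some }Q\in\mathcal U(M)\}.$$
By (U2), $\mathrm{KL}(\cdot\|P^*_{s,a})>y_1/n$ on $K$. Lemma B.3 gives $\mathbb P(\widehat P_{s,a}\in K)\le\delta/(2S)$. Outside these $S$ events, the empirical operator maps $v$ to a vector at least $v$, so $\widetilde V\ge v$. This proves (a).

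The last two arguments used only (U1), (U2) and convexity of the graph. By Lemma 2.1, the family $\mathcal U=B_{\rho+\Delta}$ has these properties with $\rho'=\rho+2\Delta$. This proves (b). For (c), use the upper inequality with $\mathcal U=B_{\rho+\Delta}$, and the lower inequality with $\mathcal U=B_{\rho-\Delta}$ and $\rho'=\rho$. ∎

**Proof of Theorem 3.2.** (a) Properties (U1) and (U2) hold for blocks with threshold $y/(nA)$. Formula (2) also holds for the compact convex sets $\mathcal U(\widehat P_s)$.

Let $T$ be the empirical optimality operator, and obtain $T'$ by replacing its coordinate $s$ with that of $\mathcal T_\rho$. The fixed point $v'$ of $T'$ is independent of the samples at $s$. Apply Lemma B.2 to the minimizing block in (2) for $v'$. It gives $(Tv')(s)\le v'(s)$ with probability at least $1-\delta/(2S)$. Lemma B.4 then gives $(\mathcal T_\rho\widetilde V)(s)\ge\widetilde V(s)$.

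For the lower inequality, let $v=V_{\rho'}^*$ and apply Lemma B.3, as before, to the convex set
$$\big\{M:\ \max_a\{R(s,a)+\gamma Q_av\}<v(s)\text{ for some }Q\in\mathcal U(M)\big\}.$$

(b) Use two independent batches of $n'=\lfloor n/2\rfloor$ samples per row. Put
$$b=1+\frac{\log(2S/\delta)}A,\qquad\omega_0=\omega_f(b/n'),\qquad\rho_1=\rho+C_2\omega_0,$$
where $C_2$ is a universal constant chosen below.

*First stage.* Apply (a) to the first batch at radius $\rho_1$, with failure probability $\delta/2$. By Lemma 2.1, property (U2) holds with $\rho'=\rho_1+O(\omega_0)$. We obtain $V^*_{\rho'}\le\widetilde V\le\mathcal T_{\rho_1}\widetilde V$. Condition on such a first batch.

*Second stage.* Fix $s$, and define the vectors $g_a=R(s,a)+\gamma\widetilde V-\widetilde V(s)$. It suffices to find $\widehat\pi(\cdot|s)$ such that
$$\sum_a\widehat\pi(a|s)\,Q_ag_a\ge0\qquad\text{for all blocks }Q\in B_\rho(P^*_s).\tag{7}$$
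If some $g_a$ is nonnegative, play that action. Otherwise define, for $w\ge0$,
$$\psi_a(w)=\min_Q\{D_f(Q\|P^*_{s,a})+wQg_a\}.$$
This function is continuous and concave, vanishes at $0$, and tends to $-\infty$. By Lagrange duality, its maximum is $d_a=\min\{D_f(Q\|P^*_{s,a}):Qg_a\le0\}$.

We have $\frac1A\sum_ad_a\ge\rho_1$. Otherwise, moving a little mass of each minimizer to a negative entry of $g_a$ would give a block in $B_{\rho_1}(P_s^*)$ with all $Q_ag_a<0$. That contradicts $\mathcal T_{\rho_1}\widetilde V\ge\widetilde V$.

Let $\widehat\psi_a$ be the same function computed from the second batch. Let $\widehat w_a$ maximize it, and put $X_a=d_a-\psi_a(\widehat w_a)$. For fixed $w$ and $u>0$, write $\epsilon=5\omega_f(u/n')$. Lemma 2.1, combined with Lemmas B.2 and B.3 respectively, gives
$$\mathbb P\big(\widehat\psi_a(w)>\psi_a(w)+\epsilon\big)\le12^3e^{-u/2},\qquad\mathbb P\big(\widehat\psi_a(w)<\psi_a(w)-\epsilon\big)\le e^{-u}.$$
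The second bound uses that $\psi_a(w)$ is convex in the nominal row.

For $x>2\epsilon$, apply the first bound at the at most two points where $\psi_a=d_a-x$, and the second at a maximizer of $\psi_a$. Outside these events, concavity of $\widehat\psi_a$ forces $X_a\le x$. Therefore
$$\mathbb P\big(X_a>10\,\omega_f(u/n')\big)\le C_0e^{-u/2},\qquad C_0=2\cdot12^3+1.$$

For $u\ge b$ we have $\omega_f(u/n')\le(u/b)\omega_0$. Hence the independent variables $Z_a=b\,(X_a/(10\omega_0)-1)_+$ satisfy $\mathbb P(Z_a>z)\le C_0e^{-z/2}$, and so $\mathbb Ee^{Z_a/4}\le1+C_0$. With probability at least $1-\delta/(2S)$, the Chernoff bound gives $\sum_aZ_a\le C_1Ab$, where $C_1=4\log(1+C_0)$.

Choose $C_2>10(1+C_1)$. Then $\sum_a\psi_a(\widehat w_a)>A\rho$, and in particular $\widehat w\ne0$. Every block $Q\in B_\rho(P_s^*)$ satisfies
$$\sum_a\widehat w_aQ_ag_a\ge\sum_a\psi_a(\widehat w_a)-A\rho>0.$$
Thus $\widehat\pi(a|s)\propto\widehat w_a$ satisfies (7). A union bound over $s$ finishes the proof. ∎

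### B.3 Lower bounds

**Lemma B.5.** *Let $(P_0,P_1)$ be a critical pair on $k$ points. Let $S\ge2(k+1)$, $A\ge2$ and $\delta\le1/2$. If a procedure guarantees (P), or guarantees (V), with probability $1-\delta$ in the $(s,a)$-rectangular model, then*
$$I:=\sum\min\{(A-1)P_0^n,\ P_1^n\}\le16\delta/S.$$
*If it guarantees (V) in the $s$-rectangular model, then $\sum\min\{P_0^{nA},P_1^{nA}\}\le8\delta/S$.*

*Proof.* Let $\mathcal X$ be the underlying set, and take $Q\in B_\rho(P_0)\setminus B_{\rho'}(P_1)$. Strict separation gives $v\in[0,1]^{\mathcal X}$ with $\min v=0$, and $c\in(0,1)$, such that
$$Qv<c<\min_{Q'\in B_{\rho'}(P_1)}Q'v.$$

The MDP consists of $\mathcal X$, an absorbing sink with zero reward, and $N\ge S/2$ test states. At $x\in\mathcal X$, every action pays $v(x)$ and leads to the sink. At every radius, the sink has value $0$ and $x$ has value $v(x)$. For a row supported on $\mathcal X$, the adversary gains nothing by leaving $\mathcal X$: redirecting that mass to a zero of $v$ increases neither the value nor the divergence.

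At a test state, one safe action pays $\gamma c$ and leads to the sink. The other $B=A-1$ actions pay $0$. In a *null* state they all have row $P_0$. In an *alternative* state, one of them has row $P_1$ instead.

In a null state, $V^*_\rho=\gamma c\le V^*_{\rho'}$, and any policy that uses a non-safe action has value below $\gamma c$ at radius $\rho$. In an alternative state, $V^*_{\rho'}>\gamma c$. Under (P), a state is therefore alternative exactly when $\widehat\pi$ uses a non-safe action there. Under (V), it is alternative exactly when $\widetilde V>\gamma c$.

Make the test states independently null or alternative with probability $1/2$, and choose the exceptional action uniformly. Let $e_*$ be the Bayes error at one state. The posterior is a product, so the best probability of classifying all states correctly is $(1-e_*)^N$. Hence $e_*\le-\log(1-\delta)/N\le4\delta/S$.

Let $L_a$ be the likelihood ratio $P_1^n/P_0^n$ of the samples from action $a$. Under the null, the $L_a$ are independent and $\mathbb E\min\{1,L_a/B\}=I/B$. Since $I\le1$,
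$$2e_*=\mathbb E\min\Big\{1,\sum_a\frac{L_a}B\Big\}\ge1-\Big(1-\frac IB\Big)^B\ge\frac I2.$$
This proves the first claim.

For the second, omit the safe action, and give all $A$ actions the row $P_0$, or all of them the row $P_1$. In the first case, $V^*_\rho\le\gamma Qv<\gamma c$. In the second, the average of the adversary's rows lies in $B_{\rho'}(P_1)$ by convexity, so the uniform policy shows $V^*_{\rho'}>\gamma c$. Now $2e_*=\sum\min\{P_0^{nA},P_1^{nA}\}$, and the same bound on $e_*$ applies. ∎

**Proof of Theorem 3.3.** (a) If $f'(\infty)=\infty$, take $P_0=\mathrm{Ber}(\epsilon)$ and $P_1=\mathrm{Ber}(0)$. If $f(0)=\infty$, exchange them. In both cases $D_f(P_0\|P_1)=\infty$, so the pair is critical. Since $I\ge(1-\epsilon)^n\to1$ as $\epsilon\to0$, this contradicts Lemma B.5.

(b) Let $\kappa=\min\{1,\ell_0/(4n)\}$. Choose $x_0\in[\kappa,1]$ with $\omega_f(\kappa)=m(x_0)\sqrt{\kappa/x_0}$. Divide $[0,\sqrt{x_0/2}]$ into $\lceil2\sqrt{x_0/\kappa}\rceil\le3\sqrt{x_0/\kappa}$ equal intervals. Since $m(x_0/2)\ge m(x_0)/2$, one interval $[\sqrt{p_1},\sqrt{p_0}]$ satisfies
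$$m(p_0)-m(p_1)\ge\omega_f(\kappa)/6,\qquad \mathrm{KL}\big(\mathrm{Ber}(p_1)\|\mathrm{Ber}(p_0)\big)\le8(\sqrt{p_0}-\sqrt{p_1})^2\le\kappa.$$
By (5), $D_f(\mathrm{Ber}(1)\|\mathrm{Ber}(p))=\bar D-m(p)$, which takes every value in $[0,\bar D]$.

Put $\theta=\min\{\rho/\bar D,1-\rho/\bar D\}$. On two disjoint copies of $\{0,1\}$, define
$$P_j=\theta\,\mathrm{Ber}(p_j)\oplus(1-\theta)\mathrm{Ber}(p),\qquad Q=\theta\,\mathrm{Ber}(1)\oplus(1-\theta)\mathrm{Ber}(1).$$
Since $\theta\bar D\le\rho\le(1-\theta)\bar D$, we can choose $p$ so that $D_f(Q\|P_0)=\rho$. Then $\mathrm{KL}(P_1\|P_0)\le\kappa$ and
$$D_f(Q\|P_1)\ge\rho+\theta\,\omega_f(\ell_0/n)/12.$$
If the claimed bound fails, the pair is critical.

Under $P_1^n$, the positive part of $\log(P_1^n/P_0^n)$ has mean at most $n\kappa+1$. It is therefore at most $\ell_0/2+2$ with probability at least $1/2$. Hence
$$I\ge\tfrac12\min\{(A-1)e^{-\ell_0/2-2},1\}\ge\tfrac1{21}\sqrt{\delta/S}>16\delta/S,$$
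which contradicts Lemma B.5. ∎

## C Proofs of Section 4

**Proof of Theorem 4.1.** We have $y_j=(1+o(1))\ell_j$. The upper bound follows from Theorem 3.1(a), since $N_f$ is monotone and homogeneous.

For the lower bound, pass to a subsequence along which $\ell_0/\ell_1\to t\in[1,\infty)$. Then $N_f(\ell_0,\ell_1)\sim\ell_1N_f(t,1)$. Fix $0<b<b'<N_f(t,1)$. By (3), there is a fixed critical pair and a distribution $M$ with
$$\mathrm{KL}(M\|P_0)\le t/b',\qquad\mathrm{KL}(M\|P_1)\le1/b'.$$
Take $n=\lfloor b\ell_1\rfloor$ and $0<\epsilon<1-b/b'$. By the law of large numbers, with $M^n$-probability tending to one,
$$P_j^n\ge e^{-(1-\epsilon)\ell_j}M^n\qquad(j=0,1).$$
For large $S$ this gives
$$I\ge\tfrac12\min\{(A-1)e^{-(1-\epsilon)\ell_0},\,e^{-(1-\epsilon)\ell_1}\}\ge\frac{\delta}{4S}\,e^{\epsilon\ell_1}.$$
By Lemma B.5, neither (P) nor (V) can be guaranteed with $n$ or fewer samples. Now let $b\uparrow N_f(t,1)$.

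Finally, let $D_f$ be bounded, $\underline p=0$ and $\rho<\rho'<\bar D$. Lemma 2.1 gives $N_f(1,1)<\infty$. The choice $M=P_0=\mathrm{Ber}(1)$ and $P_1=\mathrm{Ber}(p)$, with $p>0$ small, gives $N_f(1,1)>0$. ∎

**Proof of Theorem 4.2.** Write $K_j=\mathrm{KL}(M\|P_j)$.

(a) A critical pair satisfies $\rho'-\rho<\|P_0-P_1\|_1\le\sqrt{2K_0}+\sqrt{2K_1}$, which gives the upper bound. Conversely, take
$$M=\mathrm{Ber}(\tfrac12),\quad P_0=\mathrm{Ber}(\tfrac12-t_0),\quad P_1=\mathrm{Ber}(\tfrac12+t_1),\quad Q=\mathrm{Ber}(\tfrac12-t_0-\tfrac\rho2),$$
with $t_j$ proportional to $\sqrt{\ell_j}$. The pair is critical once $2(t_0+t_1)>\rho'-\rho$. The claim follows from $K_j=-\frac12\log(1-4t_j^2)\sim2t_j^2$.

(b) The angle $\theta=\arccos\sum\sqrt{P_0P_1}$ is a metric, and $D_f=2-2\cos\theta$. A critical pair therefore has $\theta>r'-r$. By Jensen's inequality,
$$K_0+K_1\ge-2\log\cos\theta,$$
with equality for $M\propto\sqrt{P_0P_1}$. Since $\min_j\ell_j/K_j\le(\ell_0+\ell_1)/(K_0+K_1)$, the upper bound follows.

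Conversely, take $\theta$ slightly above $r'-r$. For $\phi\in[\pi/4-\theta/2,\ \pi/2-\theta]$, let
$$P_0=\mathrm{Ber}(\sin^2\phi),\quad P_1=\mathrm{Ber}(\sin^2(\phi+\theta)),\quad Q=\mathrm{Ber}(\sin^2(\phi-r)).$$
The condition $r+r'<\pi/2$ ensures $\phi\ge r$, so $Q$ shows that the pair is critical. With $M\propto\sqrt{P_0P_1}$, the ratio $K_1/K_0$ moves continuously from $1$ to $0$ over this range of $\phi$. Choose $\phi$ where it equals $\ell_1/\ell_0$, and let $\theta\downarrow r'-r$.

(c) Put $\kappa=-\log(1-\underline p)\le2\underline p$. The triple $M=P_1=\mathrm{Ber}(0)$, $P_0=\mathrm{Ber}(\underline p)$ shows $N_f\ge\ell_0/\kappa$.

Any triple with a larger value has $K_0,K_1<\kappa$. Since $K_j\ge-\log P_j(\operatorname{supp}M)$, all three distributions then have the same support. Moreover,
$$\|\sqrt{P_0}-\sqrt{P_1}\|_2\le2\sqrt\kappa\le3\sqrt{\underline p},\qquad\text{and hence}\qquad P_0\le16P_1.\tag{8}$$
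Let $\epsilon=(\rho'-\rho)/2$ and $E=\{P_0>e^\epsilon P_1\}$. By (8), $P_0(E)\le9\underline p/(1-e^{-\epsilon/2})^2$. For $Q\in B_\rho(P_0)$, data processing gives $Q(E)\log(1/P_0(E))\le\rho+\log2$. Thus, for small $\underline p$,
$$\mathrm{KL}(Q\|P_1)\le\rho+\epsilon+Q(E)\log16\le\rho'.$$
So the pair is not critical.

(d) As in (c), $N_f\ge\ell_0/\kappa$, and every triple with a larger value has a common support and satisfies (8). The supremum defining $G(t)$ may be restricted to $u\in[1,t]$, and $G$ is continuous and nonincreasing on $(1,\infty)$.

Fix $1<t<\rho'/\rho$. If $P_0\le tP_1$, then for $Q\in B_\rho(P_0)$ and small $\underline p$,
$$\sqrt{\chi^2(Q\|P_1)}\le\sqrt{t\rho}+\sqrt{\chi^2(P_0\|P_1)}\le\sqrt{t\rho}+15\sqrt{\underline p}\le\sqrt{\rho'}.$$
A critical pair therefore has an atom $x$ with $t'=P_0(x)/P_1(x)>t$. Put $u=M(x)/P_1(x)$. We have $K_j=\sum_{x'}h(M(x'),P_j(x'))$, and $h$ is nonnegative and homogeneous. So $K_0\ge\underline p\,h(u,t')$ and $K_1\ge\underline p\,h(u,1)$, and the value of the triple is at most $G(t)/\underline p$.

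Conversely, for $t>\rho'/\rho$, take $P_1=\mathrm{Ber}(\underline p)$, $P_0=\mathrm{Ber}(t\underline p)$, $M=\mathrm{Ber}(u\underline p)$ and
$$Q=\mathrm{Ber}\Big(t\underline p+\sqrt{\rho\,t\underline p(1-t\underline p)}\Big).$$
Then $\chi^2(Q\|P_0)=\rho$. As $\underline p\to0$, we have $\chi^2(Q\|P_1)\to t\rho>\rho'$, $K_0/\underline p\to h(u,t)$ and $K_1/\underline p\to h(u,1)$. Let $t\to\rho'/\rho$ in both bounds. The last assertion follows from $h(u,t)\sim(u-t)^2/2$ near $(1,1)$. ∎

**Proof of Theorem 4.3.** Since $A=o(\ell_1)$, we have $\beta_{3A}(\ell_1+\log2)\sim\ell_1$, and rounding $n$ changes $nA$ by $o(\ell_1)$. Theorem 3.2(a) gives the upper bound.

For $0<b<N_f(1,1)$, the law of large numbers argument in the proof of Theorem 4.1, with $t=1$, gives a fixed critical pair such that
$$\sum\min\{P_0^{k},P_1^{k}\}\ge\tfrac12e^{-(1-\epsilon)\ell_1}\qquad\text{for }k=\lfloor b\ell_1\rfloor.$$
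The left side is nonincreasing in $k$. The second part of Lemma B.5 therefore excludes $nA\le b\ell_1$ for large $S$. ∎

**Proof of Theorem 4.4.** (a) Let $V=V_\rho^\pi$. For one row $P$, the worst-case row satisfies
$$V+\lambda f'(Q/P)=\eta\mathbf 1,\qquad Q\mathbf1=1,\qquad D_f(Q\|P)=\rho,$$
where $\lambda>0$ because $V$ is not constant. The Hessian in $Q$ is positive definite, and the constraint gradients $\mathbf1$ and $f'(Q/P)$ are linearly independent. By the implicit function theorem, the worst-case mean is locally $C^1$ in $(V,\rho,P)$. Its partial derivatives are $Q$, $-\lambda$ and $-\lambda\varphi(Q/P)$.

Apply the implicit function theorem again, now to the Bellman equation. This gives
$$dV_\rho^\pi(\mu)=-\sum_{s,a}c_{s,a}\Big(d\rho+\varphi(Q_{s,a}/P^*_{s,a})\cdot dP_{s,a}\Big),$$
where
$$c_{s,a}=\gamma\big[\mu^\top(I-\gamma Q^\pi)^{-1}\big]_s\,\pi(a|s)\,\lambda_{s,a}\ge0.$$
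These coefficients have a positive sum. Let $w$ be their normalization. A local solution $\rho_n$ then exists with probability tending to one, and
$$\rho_n-\rho=\sum_{s,a}w_{s,a}(\widehat P_{s,a}-P^*_{s,a})\,\varphi(Q_{s,a}/P^*_{s,a})+o_P(n^{-1/2}).$$
The central limit theorem proves (a). The same expansion gives the coverage stated after the theorem.

(b) Adding a multiple of $t-1$ to $f$ changes neither $D_f$ nor $\tau$, so assume $f'(1)=0$. For $f=c(\sqrt t-1)^2$ we have $\varphi=c(\sqrt t-1)$ and $\tau=cD_f-D_f^2/4$.

Conversely, suppose $\tau$ depends only on $D_f$. The laws of $Q/P$ under $P$ are exactly the finitely supported laws on $(0,\infty)$ with mean one. Let $\nu_0,\nu_1$ be two such laws with $\nu_0f=\nu_1f$. Then $\varphi$ has the same variance under $\nu_0$, $\nu_1$ and $(\nu_0+\nu_1)/2$. This forces $\nu_0\varphi=\nu_1\varphi$, and hence $\nu_0\varphi^2=\nu_1\varphi^2$.

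Every finitely supported signed measure that annihilates $1$, $t$ and $f$ is a multiple of such a difference $\nu_0-\nu_1$. To see this, scale down its positive and negative parts, and add to both one common atom that makes the mass and the mean equal to one. Therefore $\varphi^2\in\operatorname{span}\{1,t,f\}$.

Both $\varphi^2$ and $f$ vanish at $1$ together with their first derivatives, so $\varphi^2=cf$. Since $\varphi'=tf''>0$, we have $c>0$, and $\varphi$ vanishes only at $1$. Substituting $f=\varphi^2/c$ into $\varphi=tf'-f$ gives $2t\varphi'=\varphi+c$. With $\varphi(1)=0$, the solution is $\varphi=c(\sqrt t-1)$, so $f=c(\sqrt t-1)^2$. ∎
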